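# Optimal Parameter Selection for Three-Operator Splitting Is a Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed stepsize, the best contraction factor of three-operator splitting (TOS) is the value of a small semidefinite program (SDP). This value is a nonconvex function of the stepsize, which has therefore been chosen by search. Ryu, Taylor, Bergeling and Giselsson left open whether the function is always unimodal, and remarked that a single SDP does not seem able to find its minimizer. We prove that it is unimodal, and we give one SDP whose value is the optimal rate and from which both the stepsize and the relaxation parameter are recovered. The results hold for all smoothness and strong convexity constants, and for every combination of strong monotonicity, cocoercivity and Lipschitz continuity. We also derive globally optimal parameters in closed form in two regimes with a nonsmooth term.

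## I. Introduction

Consider the composite problem
$$\min_{x\in\mathbb R^d}\ f(x)+g(x)+h(x),\tag{1}$$
in which the three terms are closed, proper and convex, and $h$ has a Lipschitz gradient. The method of Davis and Yin [2] accesses each term once per iteration.

> **Algorithm 1: Three-Operator Splitting (TOS)**
>
> **Input:** $z^0\in\mathbb R^d$, stepsize $\alpha>0$, relaxation $\lambda>0$.
>
> **for** $k=0,1,2,\dots$
> $$\begin{aligned}x_B^k&=\operatorname{prox}_{\alpha g}(z^k),\\ x_A^k&=\operatorname{prox}_{\alpha f}\big(2x_B^k-z^k-\alpha\nabla h(x_B^k)\big),\\ z^{k+1}&=z^k+\lambda(x_A^k-x_B^k).\end{aligned}$$

The same iteration applies to three monotone operators. It contains the forward–backward and Douglas–Rachford methods as special cases.

Let $\rho(\alpha,\lambda)$ be the worst-case contraction factor of one iteration, and put
$$\rho^\star(\alpha)=\inf_{\lambda>0}\rho(\alpha,\lambda),\qquad \rho_{\rm opt}=\inf_{\alpha>0}\rho^\star(\alpha).$$
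We want to compute $\rho_{\rm opt}$ and the corresponding parameters with a guarantee of global optimality.

*Related Work.* Ryu, Taylor, Bergeling and Giselsson [3] expressed $\rho^\star(\alpha)^2$ as an SDP for each fixed $\alpha$. They observed that this function appears to be unimodal, left open whether and why this always holds, and remarked that computing the best stepsize with a single SDP does not seem possible. Wang, Fazlyab, Chen and Preciado [1] obtained the same function from the robust control framework of [4], and minimized it over a grid of stepsizes.

Closed-form tunings are known for particular two-operator problems [5] and for modified two-operator schemes [6], [7]. For TOS, Lee, Yi and Ryu [8], [9] used scaled relative graphs [10] to derive explicit contraction bounds, which are not tight in general. Algorithm synthesis can be made convex for a single gradient oracle [11]. For several oracles, the recent framework [12] uses local search or alternation between SDPs.

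*Our Contribution.* We settle both questions of [3].

1. The function $\rho^\star$ is unimodal on all of $(0,\infty)$. Every local minimizer with value below one is a global minimizer (Theorem 1).
2. The number $\rho_{\rm opt}^2$ is the value of one SDP with a $7\times7$ block and a few $2\times2$ blocks. Explicit formulas recover $(\alpha,\lambda)$ (Theorem 2).
3. A first-order test certifies global optimality (Theorem 3). It gives optimal parameters in closed form in two regimes (Theorem 4).

The proofs rest on a change of variables. It turns the contraction factor into a convex function on $\mathbb R^3$, and it places the pairs $(\alpha,\lambda)$ on the boundary of a convex cone. The convex function has a minimizer outside the cone, which represents the forward–backward method with the exact proximal map of $f+g$. This makes the relaxation from the boundary to the whole cone exact.

Section II defines the operator classes and the contraction factor. Section III treats unimodality, and Section IV treats parameter selection. Section V gives examples and Section VI concludes. The proofs are in the Appendix.

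## II. Preliminaries

All spaces are finite dimensional. On a complex space, $\langle\cdot,\cdot\rangle$ denotes the real part of the Hermitian product. For a real symmetric $2\times2$ matrix $Q$, write
$$Q(x,u)=Q_{11}\|x\|^2+2Q_{12}\langle x,u\rangle+Q_{22}\|u\|^2 .$$

**Definition 1 (Incremental quadratic constraints).** For each $i\in\{f,g,h\}$, we are given a finite set $\mathcal Q_i$ of forms, each of the type
$$\langle x,u\rangle-\bar m\|x\|^2\qquad\text{or}\qquad r^2\|x\|^2-\|u-\bar c\,x\|^2,$$
with real $\bar m,\bar c,r$. We call the second type a *ball constraint*. A pair $(x,u)$ is *$i$-admissible* if $Q(x,u)\ge0$ for all $Q\in\mathcal Q_i$.

Here $x$ is a difference of two inputs of an operator, and $u$ is the difference of the outputs. The first type expresses monotonicity or strong monotonicity. The second includes $L$-Lipschitz continuity ($\bar c=0$, $r=L$) and $\beta$-cocoercivity ($\bar c=r=1/(2\beta)$).

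The class $\mathcal F(m,L)$ of $m$-strongly convex, $L$-smooth functions corresponds to $\bar c=(L+m)/2$ and $r=(L-m)/2$. When $L=\infty$, it corresponds to the first type.

**Definition 2 (Region of a class [10]).** The region of class $i$ is
$$D_i=\{a\in\mathbb C:\ Q(1,a)\ge0\ \text{ for all }Q\in\mathcal Q_i\}.$$

Each region is closed, convex and symmetric about the real axis. For $x\neq0$, let $u^\perp$ be the component of $u$ orthogonal to $x$. Then $(x,u)$ is $i$-admissible exactly when
$$\frac{\langle x,u\rangle}{\|x\|^2}\pm \mathrm i\,\frac{\|u^\perp\|}{\|x\|}\in D_i.\tag{2}$$

We take the classes to be nonempty and monotone, so that $m_i:=\min_{a\in D_i}\operatorname{Re}a\ge0$. Note that $m_i\in D_i$. Put $\mu=m_f+m_g$ and $m=\mu+m_h$.

**Assumption 1.** We have $m>0$, the region $D_h$ is bounded, and at least one of $D_f,D_g$ is bounded.

For the classes $\mathcal F(m_i,L_i)$, this is the linear convergence assumption of [1], [2]. It is in force throughout.

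### A. The Contraction Factor of Three-Operator Splitting

Subtracting two executions of one TOS iteration gives a *step*. This is a tuple $(x_A,x_B,u_f,u_g,u_h)$ such that $(x_A,u_f)$, $(x_B,u_g)$ and $(x_B,u_h)$ are admissible for $f$, $g$ and $h$, and
$$x_B-x_A=\alpha(u_f+u_g+u_h).\tag{3}$$
Its input and output are
$$z=x_B+\alpha u_g,\qquad z^+=z+\lambda(x_A-x_B).$$
We define $\rho(\alpha,\lambda)$ as the least $\rho$ such that $\|z^+\|\le\rho\|z\|$ for all steps, in every dimension. This is the tight contraction factor of [3].

If $m=0$, or if $D_f$ and $D_g$ are both unbounded, some step has $z^+=z\ne0$. These cases, which Assumption 1 excludes, admit no contraction.

The following duality is essentially in [1], [3]. It shows that $\rho^\star(\alpha)^2$ is also the value of the SDP in [1, Sec. IV].

**Lemma 1.** *If $\rho>\rho(\alpha,\lambda)$, there are numbers $\sigma_{i,Q}\ge0$ such that*
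$$(z^+)^2-\rho^2z^2+\sum_i\sum_{Q\in\mathcal Q_i}\sigma_{i,Q}\,Q(x_i,u_i)\le0\tag{4}$$
*for all real scalars satisfying (3), where $x_f=x_A$ and $x_g=x_h=x_B$. Moreover, $\rho^\star(\alpha)\le1$.*

*Proof.* See Appendix A. ∎

### B. The Unsplit Benchmark

Define
$$\rho_\circ=\min_{\bar c>-\mu}\ \max_{c\in D_h}\frac{|c-\bar c|}{\mu+\bar c},\tag{5}$$
and let $c_\circ$ be a minimizer.

With $t=1/(\mu+\bar c)$, the inner maximum equals $\max_{c\in D_h}|1-t(\mu+c)|$. This is below one for small $t>0$, and strictly increasing for $t\ge1/m$. Hence the minimum exists, $\rho_\circ<1$, and $c_\circ\ge m_h\ge0$.

For $h\in\mathcal F(m_h,L_h)$,
$$c_\circ=\frac{m_h+L_h}{2},\qquad \rho_\circ=\frac{L_h-m_h}{L_h+m_h+2\mu}.$$
This is the rate of the proximal gradient method when the proximal map of $f+g$ is available.

## III. Unimodality of the Rate of TOS

### A. A Convex Reformulation

The set of steps depends on $\alpha$ through (3). We replace it by a set that does not.

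**Definition 3 (Configuration).** A *configuration* consists of a number $a\in D_f$ and vectors $v,v_g,v_h$ in a complex space, such that $(v,v_g)$ is $g$-admissible and $(v,v_h)$ is $h$-admissible. For $p=(p_0,p_1,p_2)\in\mathbb R^3$, put
$$s=av+v_g+v_h,\qquad N_p=p_0v+p_1(av+v_g)+p_2\,av_g,$$
and define
$$R(p)=\sup\frac{\|N_p-s\|}{\|s\|},$$
where the supremum is over all configurations with $s\neq0$.

Every triple $(a,b,c)\in D_f\times D_g\times D_h$ gives a *scalar configuration*, with $(v,v_g,v_h)=(1,b,c)$.

**Lemma 2.** *The function $R$ is finite, convex and Lipschitz. For $0\le\rho<1$,*
$$\rho(\alpha,\lambda)\le\rho\iff R\Big(\frac{1-\rho^2}{\alpha\lambda}\,(1,\alpha,\alpha^2)\Big)\le\rho.\tag{6}$$
*Consequently,*
$$\rho^\star(\alpha)=\min_{t\ge0}R\big(t(1,\alpha,\alpha^2)\big).\tag{7}$$

**Lemma 3.** *The minimum of $R$ over $\mathbb R^3$ is $\rho_\circ$. It is attained at*
$$p_\circ=(1-\rho_\circ^2)\,(c_\circ,1,0).$$

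*Proofs.* See Appendix B. ∎

The points in (7) lie on the boundary of the cone
$$\mathcal P=\left\{p\in\mathbb R^3:\ \begin{bmatrix}p_0&p_1\\p_1&p_2\end{bmatrix}\succeq0\right\},$$
while $p_\circ$ lies outside it.

### B. Dependence on the Stepsize

We use the convention $2/c_\circ=\infty$ when $c_\circ=0$.

**Theorem 1.** *The function $\rho^\star:(0,\infty)\to[\rho_\circ,1]$ is continuous. For all $0<\alpha_1<\alpha<\alpha_2$,*
$$\rho^\star(\alpha)\le M:=\max\{\rho^\star(\alpha_1),\rho^\star(\alpha_2)\},\tag{8}$$
*and the inequality is strict if $\rho_\circ<M<1$. Moreover, $\rho^\star$ is nondecreasing on $[2/c_\circ,\infty)$.*

*Proof.* See Appendix C. ∎

Thus $\rho^\star$ can be constant on an interval only at the levels $\rho_\circ$ and $1$. Every local minimizer with value below one is global.

**Remark 1.** Optimizing over $\lambda$ is essential. Take $f\in\mathcal F(1,1+\epsilon)$, $g\in\mathcal F(4,4+\epsilon)$ and $h=0$, and fix $\lambda=2$. The iteration is then a composition of two reflected proximal maps. Its factor is $O(\epsilon)$ at $\alpha=1/4$ and at $\alpha=1$. At $\alpha=1/2$, the quadratics with curvatures $1$ and $4$ give the factor $1/9$. So $\rho(\cdot,2)$ is not unimodal for small $\epsilon$.

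## IV. Optimal Parameters of TOS

### A. Case 1: General Operator Classes

Let $e_1,\dots,e_6$ be the standard basis of $\mathbb R^6$. Define
$$\ell=e_2+e_3+e_5,\qquad n_p=p_0e_1+p_1(e_2+e_3)+p_2e_4,$$
and the $6\times4$ matrices
$$\begin{aligned}E_f&=[\,e_1,\ e_3+e_5,\ e_2,\ e_4+e_6\,],\\ E_g&=[\,e_1,\ e_2,\ e_3,\ e_4\,],\\ E_h&=[\,e_1,\ e_2,\ e_5,\ e_6\,].\end{aligned}$$

We replace each scalar multiplier in (4) by a symmetric $2\times2$ matrix $X_{i,Q}$, as is done for repeated scalar uncertainties in robust control [13]. Put
$$W(X)=\sum_i\sum_{Q\in\mathcal Q_i}E_i\,(Q\otimes X_{i,Q})\,E_i^T,$$
and consider the SDP
$$\begin{aligned}\underset{\tau,\,p,\,X}{\text{minimize}}\quad&\tau\\ \text{subject to}\quad&\begin{bmatrix}W(X)-\tau\,\ell\ell^T&n_p-\ell\\(n_p-\ell)^T&-1\end{bmatrix}\preceq0,\\ &p\in\mathcal P,\qquad X_{i,Q}\succeq0 .\end{aligned}\tag{9}$$
Its data depend only on the three operator classes.

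**Theorem 2.**

*(i) The optimal value of (9) is $\rho_{\rm opt}^2$.*

*(ii) Let $(\tau,p,X)$ be feasible, with $\tau<1$ and $p_0p_2>0$. Define*
$$\frac1\alpha=\frac{c_\circ}2+\sqrt{\frac{p_0-c_\circ p_1}{p_2}+\frac{c_\circ^2}4},\qquad \varepsilon=\frac{p_2}\alpha-p_1,\qquad \lambda=\frac{1-\tau}{p_1+\varepsilon}\Big(1+\frac{\varepsilon}{1-\rho_\circ^2}\Big).\tag{10}$$
*Then $\alpha,\lambda>0$ and $\rho(\alpha,\lambda)^2\le\tau$. In particular, Algorithm 1 satisfies*
$$\|z^k-z^\star\|^2\le\tau^k\|z^0-z^\star\|^2,$$
*where $z^\star$ is its fixed point.*

*(iii) Suppose that $\rho_\circ<\rho_{\rm opt}<1$. Then there is exactly one optimal stepsize $\alpha^\star$, and $\alpha^\star\le2/c_\circ$. Every optimal solution of (9) satisfies $p_0p_2=p_1^2>0$ and gives the optimal parameters*
$$\alpha^\star=\frac{p_2}{p_1},\qquad\lambda^\star=\frac{1-\tau}{p_1}.$$

*Proof.* See Appendix D. ∎

Convexity also gives a test for optimality that can be applied by hand. If the three operators are multiplication by $a,b,c\in\mathbb C$, one iteration is multiplication by
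$$T(\alpha,\lambda;a,b,c)=1-\frac{\alpha\lambda(a+b+c)}{(1+\alpha a)(1+\alpha b)}.$$
In resolvent variables, this is the scalar function studied in [8].

**Theorem 3.** *Let $0<\alpha<2/c_\circ$, $\lambda>0$ and $\rho<1$. Suppose that finitely many triples in $D_f\times D_g\times D_h$ satisfy $|T|=\rho$ at $(\alpha,\lambda)$. Suppose also that zero lies in the convex hull of their gradients $\nabla_{\alpha,\lambda}|T|^2$ at that point. Then $\rho_{\rm opt}\ge\rho$.*

*Proof.* See Appendix E. ∎

### B. Case 2: One Nonsmooth Term

Let $g\in\mathcal F(0,\infty)$, $f\in\mathcal F(m_f,L_f)$ and $h\in\mathcal F(m_h,L_h)$, with $L_f<\infty$ and $m_h<L_h<\infty$. Put
$$c_f=\frac{m_f+L_f}2,\quad c_h=\frac{m_h+L_h}2,\quad \delta=\frac{L_h-m_h}{L_h+m_h},\quad \eta=\frac{m_hL_h}{m_h+L_h},$$
$$\hat\omega=\eta+\sqrt{(m_f+\eta)(L_f+\eta)}.$$

**Theorem 4.**

*(i) If $m_f=0$ and $\hat\omega\le c_h$, then $(\alpha,\lambda)=(1/c_h,1)$ is optimal and $\rho_{\rm opt}=\delta$.*

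*(ii) Suppose that $2\hat\omega>c_h$, and set*
$$\alpha=\frac1{\hat\omega},\qquad\lambda=2-\alpha c_h,\qquad\rho^2=1-\frac{2\hat\omega-c_h}{\hat\omega+c_f}.\tag{11}$$
*Then $\rho(\alpha,\lambda)\le\rho$. These parameters are optimal, with $\rho_{\rm opt}=\rho$, provided that*
$$0<w-1\le\lambda^2\nu(1-\nu),\qquad\text{where}\quad w=\frac{\lambda(1+\rho^2)}{2(1-\alpha\eta)},\quad\nu=\frac{\delta^2w}{\lambda^2\rho^2}.\tag{12}$$

*Proof.* See Appendix F. ∎

**Remark 2.** For $m_h=0$, formula (11) reads
$$\alpha=\frac1{\sqrt{m_fL_f}},\qquad\lambda=2-\frac{\alpha L_h}2,\qquad\rho^2=\frac{(\sqrt{L_f}-\sqrt{m_f})^2+L_h}{(\sqrt{L_f}+\sqrt{m_f})^2}.$$
Under (12), the optimal Douglas–Rachford stepsize of [5] therefore remains optimal when the smooth term is added, and only the relaxation changes.

## V. Numerical Example

The values in this section are evaluated directly from Theorem 4. In both examples $g\in\mathcal F(0,\infty)$.

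First take $f\in\mathcal F(0,50)$ and $h\in\mathcal F(2,30)$, which is the instance in [1, Fig. 2(f)]. Here $c_h=16$, $\eta=15/8$ and $\hat\omega\approx11.74$. Part (i) applies, so the curve plotted there has minimum exactly $49/64$. It is attained at $\alpha=1/16$ with $\lambda=1$.

Next take $f\in\mathcal F(1,100)$ and $h\in\mathcal F(0,10)$. Then $\hat\omega=10$, and (11) gives
$$\alpha=\frac1{10},\qquad\lambda=\frac32,\qquad\rho^2=\frac{91}{121}.$$
We have $w=159/121$ and $\nu=212/273$. Hence $w-1\approx0.314$ and $\lambda^2\nu(1-\nu)\approx0.390$, so (12) holds. Therefore $\rho_{\rm opt}=\sqrt{91}/11\approx0.867$. This exceeds $\rho_\circ=5/6$, so $1/10$ is the unique optimal stepsize.

## VI. Conclusion

Joint selection of the stepsize and relaxation of TOS is equivalent to a convex problem in three variables. This explains the unimodal curves observed in [1] and [3], and it replaces the search over stepsizes by one SDP.

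As in those papers, optimality refers to the contraction factor of one iteration. For subdifferentials, inequalities linking several iterations may certify a smaller asymptotic rate. We make no claim about the tuning of such certificates.

## Appendix

We use the following form of the minimax theorem [14]. Suppose a continuous function on a product of two convex sets is convex in the first variable and concave in the second. If one of the sets is compact, then $\inf\sup=\sup\inf$.

We also write
$$\omega=1/\alpha,\qquad\Gamma(\omega)=(\omega^2,\omega,1),\qquad\Lambda(c)=(c,1,0),\qquad\bar R(p)=\inf_{t\ge0}R(tp).$$
In this notation, (7) says that $\rho^\star(1/\omega)=\bar R(\Gamma(\omega))$.

### A. Proof of Lemma 1

In any step, monotonicity gives $\|x_B\|^2+\alpha^2\|u_g\|^2\le\|z\|^2$. Since $D_h$ is bounded, $\mathcal Q_h$ contains a ball constraint, so $\|u_h\|\le C\|x_B\|$. By (3),
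$$x_A+\alpha u_f=x_B-\alpha u_g-\alpha u_h,$$
so monotonicity also bounds $x_A$ and $u_f$. Thus every vector of a step has norm at most a constant times $\|z\|$. Letting $\lambda\to0$ gives $\rho^\star(\alpha)\le1$.

The scalar solutions of (3) form a four-dimensional space. Fix a basis. Let $H_0$ be the matrix of the form $(z^+)^2-\rho^2z^2$, and let $H_1,H_2,\dots$ be the matrices of the constraints.

Every $G\succeq0$ of trace one is the Gram matrix of a nonzero vector solution of (3). If $\operatorname{Tr}(H_jG)\ge0$ for all $j\ge1$, this solution is a step. It then has $z\ne0$, so $\operatorname{Tr}(H_0G)<0$. By compactness,
$$\max_G\ \min_{j\ge0}\ \operatorname{Tr}(H_jG)<0.$$
The minimax theorem gives a convex combination $\sum_{j\ge0}\sigma_jH_j\prec0$. A nonzero step exists, so $\sigma_0>0$. Dividing by $\sigma_0$ proves (4). ∎

### B. Proofs of Lemmas 2 and 3

For $0\le\rho<1$ and $\gamma=1-\rho^2$, expanding both sides gives
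$$\|\gamma N-s\|^2-\rho^2\|s\|^2=\gamma\big(\|N-s\|^2-\rho^2\|N\|^2\big).\tag{13}$$

**Proof of Lemma 2.** Below, $C$ denotes constants that depend only on the classes.

*Finiteness.* In a configuration, $\langle v,s\rangle\ge m\|v\|^2$. Hence $v$, $v_h$ and $av+v_g$ have norm at most $C\|s\|$.

- If $D_f$ is bounded, the same bound follows for $av$, then for $v_g$, and then for $av_g$.
- If $D_g$ is bounded, then $\|v_g\|\le C\|v\|$. Hence $\|av\|\le C\|s\|$ and $\|av_g\|\le C\|av\|$.

In both cases $\|N_p\|\le C\|p\|\|s\|$. Since $N_p$ is linear in $p$, the function $R$ is finite, convex and Lipschitz.

*From configurations to steps.* Given a configuration, put
$$(x_B,u_g,u_h)=(1+\alpha a)(v,v_g,v_h),\qquad x_A=v-\alpha v_g-\alpha v_h,\qquad u_f=ax_A.\tag{14}$$
Multiplying a pair of vectors by a complex number multiplies each form $Q$ by the squared modulus of that number. Also $Q(x_A,ax_A)=\|x_A\|^2Q(1,a)$. So the three pairs are admissible.

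Moreover, $x_B-x_A=\alpha s$ and $u_f+u_g+u_h=s$. Thus (14) is a step, and
$$z=N_{(1,\alpha,\alpha^2)}=(1+\alpha a)(v+\alpha v_g),\qquad z^+=z-\alpha\lambda s.\tag{15}$$

*From steps to configurations.* Take a step with $x_A\ne0$, and enlarge the space to even dimension. Write $u_f=a_1x_A+u^\perp$ with $u^\perp\perp x_A$, and put $a_2=\|u^\perp\|/\|x_A\|$.

Choose an orthogonal map $J$ with $J^2=-I$ and $u^\perp=a_2Jx_A$. Regard the space as complex, with $J$ as multiplication by $\mathrm i$. Then $u_f=ax_A$, where $a=a_1+\mathrm ia_2$ belongs to $D_f$ by (2). Define
$$(v,v_g,v_h)=(1+\alpha a)^{-1}(x_B,u_g,u_h).$$
This is a configuration, and (3) gives (14).

If $x_A=u_f=0$, the same construction works with $a=m_f$. If $x_A=0\ne u_f$, then $\mathcal Q_f$ has no ball constraint. The step is then the limit, as real $a\to\infty$, of the steps obtained by replacing $(x_A,u_f)$ with $\alpha(1+\alpha a)^{-1}(u_f,au_f)$.

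*Conclusion.* It follows that $\rho(\alpha,\lambda)\le\rho$ exactly when every configuration satisfies
$$\|N-s\|\le\rho\|N\|,\qquad N=\frac{N_{(1,\alpha,\alpha^2)}}{\alpha\lambda}.$$
By (13), this is (6).

We have $R(0)=1$. The scalar configuration $(m_f,m_g,m_h)$ gives $R(t(1,\alpha,\alpha^2))\ge t/m-1$. So the minimum in (7) is attained in $[0,2m]$. Both sides of (7) are at most one, and (6) shows that they agree whenever either is below one. ∎

**Proof of Lemma 3.** Suppose that $R(p)=\rho<1$. In the scalar configurations $(m_f,m_g,c)$, the quantity $N_p$ is a real number that does not depend on $c$. It satisfies
$$|N_p-(\mu+c)|\le\rho\,|\mu+c|\qquad(c\in D_h).$$
Taking $c=m_h$ shows that $N_p>0$. By (13), the number $N=N_p/(1-\rho^2)$ satisfies $|N-(\mu+c)|\le\rho N$ on $D_h$. Taking $\bar c=N-\mu$ in (5) gives $\rho\ge\rho_\circ$.

Now take any configuration, and put $N=c_\circ v+av+v_g$. Since $\langle v,N\rangle\ge(\mu+c_\circ)\|v\|^2$, relations (2) and (5) give
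$$\|N-s\|=\|v_h-c_\circ v\|\le\rho_\circ(\mu+c_\circ)\|v\|\le\rho_\circ\|N\|.$$
By (13), $R(p_\circ)\le\rho_\circ$. ∎

### C. Proof of Theorem 1

Large stepsizes require one further comparison.

**Lemma 4.** *Suppose that $0<2\omega\le c_\circ$ and $\rho:=\rho^\star(1/\omega)<1$. Then $R(t\Lambda(2\omega))\le\rho$ for some $t>0$.*

*Proof.* **Step 1: a phase bound.** Apply (7) to scalar configurations. For some $t'>0$,
$$\left|\frac{t'(a+\omega)(b+\omega)}{a+b+c}-1\right|\le\rho\qquad\text{on }D_f\times D_g\times D_h .$$
The numbers $a+\omega$, $b+\omega$ and $a+b+c$ have positive real parts. The left side of (16) below is therefore continuous on this connected set. It vanishes at real triples, and modulo $2\pi$ it lies in $[-\arcsin\rho,\arcsin\rho]$. Hence
$$\arg(a+\omega)+\arg(b+\omega)-\arg(a+b+c)\le\arcsin\rho.\tag{16}$$

**Step 2: an angle bound.** Let $(v,v_f)$, $(v,v_g)$ and $(v,v_h)$ be any admissible pairs with a common first vector. Put
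$$Z=2\omega v+v_f+v_g,\qquad\kappa=v_h-2\omega v,\qquad s=Z+\kappa.$$
We claim that
$$\langle Z,s\rangle\ge\sqrt{1-\rho^2}\,\|Z\|\|s\|.\tag{17}$$

If $v=0$, then $v_h=0$ and $s=Z$, so (17) holds. Otherwise normalize $\|v\|=1$. Then $\langle v,Z\rangle\ge2\omega+\mu$ and $\langle v,s\rangle\ge m$, so $Z$ and $s$ are nonzero. Put $\hat Z=Z/\|Z\|$ and $k=c_\circ-2\omega\ge0$.

Suppose first that $\langle\hat Z,\kappa\rangle\ge\langle v,\kappa\rangle$. Then
$$\|s-(\|Z\|+k)\hat Z\|=\|\kappa-k\hat Z\|\le\|\kappa-kv\|=\|v_h-c_\circ v\|\le\rho_\circ(\mu+c_\circ).$$
Since $\|Z\|+k\ge\mu+c_\circ$, the angle between $Z$ and $s$ is at most $\arcsin\rho_\circ$. As $\rho_\circ\le\rho$, this proves (17).

Suppose instead that $\langle\hat Z,\kappa\rangle<\langle v,\kappa\rangle$. Put $\psi=\angle(Z,\kappa)$ and $\chi=\angle(v,\kappa)$. The triangle inequality for angles gives
$$0<\psi-\chi\le\angle(v,Z)<\pi/2.$$
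By (2), the regions $D_f$ and $D_g$ contain the points
$$a=\langle v,v_f\rangle+\mathrm i\|v_f^\perp\|,\qquad b=\langle v,v_g\rangle+\mathrm i\|v_g^\perp\|,$$
where $\perp$ refers to $v$. The number $Z'=a+b+2\omega$ has real part $\langle v,Z\rangle$ and imaginary part at least $\|Z^\perp\|$.

Shrink the imaginary parts of $a$ and $b$ by a common factor until $\arg Z'=\psi-\chi$. The points remain in their regions, by convexity and symmetry, and now $|Z'|\le\|Z\|$. By (2), there is also $c\in D_h$ with $c-2\omega=\|\kappa\|e^{-\mathrm i\chi}$. Then
$$\frac{a+b+c}{Z'}=1+\frac{\|\kappa\|}{|Z'|}\,e^{-\mathrm i\psi}.$$

The quantity $|\arg(1+re^{-\mathrm i\psi})|$ is nondecreasing in $r\ge0$, wherever it is defined. At $r=\|\kappa\|/\|Z\|$ it equals $\angle(Z,s)$. Therefore
$$\angle(Z,s)\le\arg Z'-\arg(a+b+c).$$
Both $a+\omega$ and $b+\omega$ lie in the first quadrant, so $\arg Z'\le\arg(a+\omega)+\arg(b+\omega)$. Now (16) proves (17).

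**Step 3: a common value of $t$.** Consider the set of pairs $(\langle Z,s\rangle,\|s\|^2)$ that arise in Step 2 with $\|Z\|=1$. It is bounded, since $\|v\|\le1/(2\omega)$. It is convex, since admissibility is preserved by scaling and by orthogonal direct sums.

For each such pair, (17) shows that
$$\|tZ-s\|^2-\rho^2\|s\|^2=t^2-2t\langle Z,s\rangle+(1-\rho^2)\|s\|^2$$
is nonpositive at $t=\langle Z,s\rangle$. These values of $t$ lie in a fixed compact interval of $[0,\infty)$. By the minimax theorem, a single $t\ge0$ works for all pairs.

If $Z=0$, then $v=0$ and $s=0$. Hence $\|tZ-s\|\le\rho\|s\|$ holds in all cases. Taking $v_f=av$ gives $Z=N_{\Lambda(2\omega)}$, so $R(t\Lambda(2\omega))\le\rho$. Finally, $t>0$ because $R(0)=1$. ∎

**Proof of Theorem 1.** The range of $\rho^\star$ follows from Lemmas 1–3. Continuity follows from (7), in which $t$ may be restricted to $[0,2m]$. Inequality (8) is trivial if $M=1$, so let $M<1$.

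Call $p$ *good* if $R(tp)\le M$ for some $t>0$. Suppose that
$$p=\sum_j\theta_jp^{(j)}+\varepsilon\Lambda(c_\circ),\qquad\theta_j\ge0,\quad\varepsilon>0,\tag{18}$$
with every $p^{(j)}$ good. Then a positive multiple of $p$ is a convex combination of $p_\circ$, with positive weight, and points at which $R\le M$. By convexity and Lemma 3, $p$ is good. If $M>\rho_\circ$, then also $\bar R(p)<M$.

Let $0<\omega_1<\omega<\omega_2$, with $\Gamma(\omega_1)$ and $\Gamma(\omega_2)$ good. It suffices to write $\Gamma(\omega)$ in the form (18).

*Case 1: $\omega_1\ge c_\circ/2$.* Put $y=\omega-c_\circ/2$ and $y_j=\omega_j-c_\circ/2\ge0$. Choose $\theta\in(0,1)$ such that $y^2=(1-\theta)y_1^2+\theta y_2^2$. By strict concavity of the square root,
$$\varepsilon:=y-(1-\theta)y_1-\theta y_2>0.$$
Then
$$\Gamma(\omega)=(1-\theta)\Gamma(\omega_1)+\theta\,\Gamma(\omega_2)+\varepsilon\Lambda(c_\circ).$$
To check this, apply the three independent functionals $p_2$, $p_1$ and $p_0-c_\circ p_1+c_\circ^2p_2/4$ to both sides.

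*Case 2: $\omega\le c_\circ-\omega_1$.* We have
$$\Gamma(\omega)=\Gamma(\omega_1)+(\omega-\omega_1)\Lambda(\omega+\omega_1).$$
Since $2\omega_1<\omega+\omega_1\le c_\circ$, the vector $\Lambda(\omega+\omega_1)$ is a convex combination of $\Lambda(2\omega_1)$ and $\Lambda(c_\circ)$, with positive weight on the latter. The former is good by Lemma 4. This gives (18).

*Case 3: $\omega_1<c_\circ/2$ and $\omega>c_\circ-\omega_1$.* By Case 2, $\Gamma(c_\circ-\omega_1)$ is good. Apply Case 1 to the points $c_\circ-\omega_1<\omega<\omega_2$.

This proves (8) and its strict form. Case 2 does not use $\omega_2$. It therefore also shows that $\rho^\star(1/\omega)\le\rho^\star(1/\omega_1)$ whenever $\omega_1<\omega\le c_\circ/2$, which is the last assertion. ∎

### D. Proof of Theorem 2

By a Schur complement, the $7\times7$ inequality in (9) is equivalent to
$$(n_p-\ell)(n_p-\ell)^T-\tau\,\ell\ell^T+W(X)\preceq0.\tag{19}$$

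**Step 1: every feasible point satisfies $R(p)^2\le\tau$.** Given a configuration, let $G\succeq0$ be the real Gram matrix of the six vectors
$$(v,\ av,\ v_g,\ av_g,\ v_h,\ av_h).$$
For $y\in\mathbb R^2$, the trace of $G\,E_i(Q\otimes yy^T)E_i^T$ equals
$$\begin{cases}|y_1+y_2a|^2\,Q(v,v_i),&i\in\{g,h\},\\[2pt] \|y_1v+y_2(v_g+v_h)\|^2\,Q(1,a),&i=f.\end{cases}$$
These numbers are nonnegative. Each $X_{i,Q}$ is a sum of matrices $yy^T$, so $\operatorname{Tr}(GW(X))\ge0$. Pairing (19) with $G$ gives $\|N_p-s\|^2\le\tau\|s\|^2$.

**Step 2: if $\rho(\alpha,\lambda)<\rho<1$, then $\tau=\rho^2$ is feasible.** Take the multipliers of Lemma 1. For $\xi\in\mathbb R^6$, substitute
$$x_B=\xi_1+\alpha\xi_2,\qquad u_g=\xi_3+\alpha\xi_4,\qquad u_h=\xi_5+\alpha\xi_6,$$
$$x_A=\xi_1-\alpha(\xi_3+\xi_5),\qquad u_f=\xi_2-\alpha(\xi_4+\xi_6).$$
Both sides of (3) equal $\alpha\,\ell^T\xi$. Moreover,
$$z=n_{(1,\alpha,\alpha^2)}^T\xi,\qquad z^+=z-\alpha\lambda\,\ell^T\xi.$$

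Put $\gamma=1-\rho^2$. Multiply (4) by $\gamma/(\alpha\lambda)^2$, and apply (13) with $N=z/(\alpha\lambda)$ and $s=\ell^T\xi$. The result is (19) with
$$p=\frac{\gamma}{\alpha\lambda}(1,\alpha,\alpha^2),\qquad X_{i,Q}=\frac{\gamma\,\sigma_{i,Q}}{(\alpha\lambda)^2}\,y_iy_i^T,$$
where $y_g=y_h=(1,\alpha)^T$ and $y_f=(1,-\alpha)^T$.

**Step 3: recovery of the parameters.** Let $p\in\mathcal P$ with $p_0p_2>0$. The radicand in (10) equals
$$\Big(\frac{p_1}{p_2}-\frac{c_\circ}2\Big)^2+\frac{p_0p_2-p_1^2}{p_2^2}.$$
Hence $\omega=1/\alpha$ is well defined and $\varepsilon\ge0$. Also $\omega>0$: this is clear if $c_\circ>0$, and otherwise $\omega=\sqrt{p_0/p_2}$.

The definition of $\omega$ gives $p_2(\omega^2-c_\circ\omega)=p_0-c_\circ p_1$. Consequently $p+\varepsilon\Lambda(c_\circ)=p_2\Gamma(\omega)$. The point
$$p'=\frac{p_2\,\Gamma(\omega)}{1+\varepsilon/(1-\rho_\circ^2)}$$
is therefore a convex combination of $p$ and $p_\circ$. By Lemma 3, $R(p')\le R(p)$. The inequality is strict if $\varepsilon>0$ and $R(p)>\rho_\circ$.

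In the setting of (ii), formula (10) gives
$$p'=\frac{1-\tau}{\alpha\lambda}(1,\alpha,\alpha^2).$$
Step 1 and (6) now prove (ii).

**Step 4: the optimal value.** Step 3 and (7) show that $\rho_{\rm opt}\le R(p)$ for $p\in\mathcal P$ with $p_0p_2>0$. By continuity, this holds on all of $\mathcal P$. Using (7) again,
$$\rho_{\rm opt}=\inf_{p\in\mathcal P}R(p).\tag{20}$$
By Step 1, the value of (9) is at least $\rho_{\rm opt}^2$. Step 2 gives the reverse inequality if $\rho_{\rm opt}<1$. If $\rho_{\rm opt}=1$, use the feasible point $(\tau,p,X)=(1,0,0)$. This proves (i).

**Step 5: the optimal stepsize.** Assume that $\rho_\circ<\rho_{\rm opt}<1$.

If $D_f=\{m_f\}$, then $N_{\Gamma(\omega)}=(m_f+\omega)N_{\Lambda(\omega-m_f)}$. Letting $\omega\downarrow m_f+c_\circ$ would give $\rho_{\rm opt}=\rho_\circ$. The same argument applies to $D_g$. So neither region is a single point.

Each of the two regions then contains a real segment. Indeed, the real part of a nonreal point of a region is interior to every disk that defines the region. It follows that $p_0+p_1(a+b)+p_2ab$ vanishes on $D_f\times D_g$ only for $p=0$. Thus $p\mapsto\sup\|N_p\|/\|s\|$ is a norm, $R$ is coercive, and the infimum in (20) is attained.

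Let $p$ be any minimizer. It is nonzero, since $R(0)=1$. Suppose that $p_0p_2=0$. Then $p_1=0$ and exactly one of $p_0,p_2$ is positive. As $\theta\downarrow0$, the point $(1-\theta)p+\theta p_\circ$ lies within $O(\theta^2)$ of $\mathcal P$, and its value is at most
$$R(p)-\theta\big(R(p)-\rho_\circ\big).$$
Since $R$ is Lipschitz, this contradicts minimality. Hence $p_0p_2>0$.

The strict inequality in Step 3 now forces $\varepsilon=0$. So $p=p_2\Gamma(\omega)$ with $\omega>0$ and $\omega\ge c_\circ/2$, and $1/\omega=p_2/p_1$ is an optimal stepsize. It is unique by the strict form of (8).

By Step 1, the vector $p$ in any optimal solution of (9) is such a minimizer. Formula (10) with $\varepsilon=0$ gives $\lambda^\star$. ∎

### E. Proof of Theorem 3

If $\rho\le\rho_\circ$, the claim follows from Theorem 1. Assume that $\rho>\rho_\circ$.

For the $j$-th triple, let $H_j(p)=|N_p-s|^2/|s|^2$ in the corresponding scalar configuration. This is a convex quadratic function, and $H_j\le R^2$. Keeping $\rho$ fixed, define
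$$\pi(\alpha',\lambda')=\frac{1-\rho^2}{\lambda'}\,(1/\alpha',\,1,\,\alpha'),\qquad p^*=\pi(\alpha,\lambda).$$

By (13), the function $H_j\circ\pi-\rho^2$ is a smooth positive multiple of $|T_j|^2-\rho^2$. Hence some convex combination $H$ of the $H_j$ satisfies
$$H(p^*)=\rho^2,\qquad\nabla(H\circ\pi)(\alpha,\lambda)=0.$$

The tangent plane of the surface $\pi$ at $p^*$ is the kernel of the functional
$$\phi(p)=\alpha^2p_0-2\alpha p_1+p_2,$$
and $\phi(p^*)=0$. By convexity, there is therefore a real number $\theta$ such that
$$H(p)\ge\rho^2+\theta\,\phi(p)\qquad(p\in\mathbb R^3).$$

At $p_\circ$ we have $H(p_\circ)\le\rho_\circ^2<\rho^2$, while
$$\phi(p_\circ)=(1-\rho_\circ^2)\,\alpha\,(\alpha c_\circ-2)<0.$$
Thus $\theta>0$. Since $\phi\ge0$ on $\mathcal P$, we obtain $R\ge\rho$ on $\mathcal P$. The claim follows from (20). ∎

### F. Proof of Theorem 4

Here $c_\circ=c_h$ and $c_h(1-\delta^2)=2\eta$.

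**An upper bound.** We begin with a Cauchy–Schwarz estimate in the spirit of [8], [9]. Let $\lambda=2-\alpha c_h>0$. Take any configuration and put $Z=v+\alpha v_g$. By (15),
$$z=(1+\alpha a)Z,\qquad z^+=(1+\alpha a-\lambda)(Z-\lambda v)-\alpha\lambda(v_h-c_hv).\tag{21}$$
Admissibility gives $\alpha\|v_h-c_hv\|\le(2-\lambda)\delta\|v\|$ and
$$\|Z-\lambda v\|^2+\lambda(2-\lambda)\|v\|^2=\|Z\|^2-2\alpha\lambda\langle v,v_g\rangle\le\|Z\|^2.$$
By Cauchy–Schwarz, $\|z^+\|^2\le\Psi(\omega,a)\|z\|^2$, where
$$\Psi(\omega,a)=\frac{|1+\alpha a-\lambda|^2+\lambda(2-\lambda)\delta^2}{|1+\alpha a|^2}=1-\frac{2(2\omega-c_h)(\operatorname{Re}a+\eta)}{|a+\omega|^2}.\tag{22}$$

**Part (i).** For $\omega=c_h$ we have $\lambda=1$. The inequality $\Psi\le\delta^2$ is then equivalent to
$$(1-\delta^2)|a|^2\le2\delta^2c_h\operatorname{Re}a.$$
On $D_f$ we have $|a|^2\le L_f\operatorname{Re}a$. The hypothesis $\hat\omega\le c_h$ gives $c_h^2\ge\eta(2c_h+L_f)$, which is the same as $(1-\delta^2)L_f\le2\delta^2c_h$. Hence $\rho(1/c_h,1)\le\delta$. Since $\mu=0$, we have $\delta=\rho_\circ$, and this value is optimal by Theorem 1.

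**Part (ii), the rate.** The number $\hat\omega$ satisfies $\hat\omega^2-m_fL_f=2\eta(\hat\omega+c_f)$. Therefore
$$|a+\hat\omega|^2-2(\hat\omega+c_f)(\operatorname{Re}a+\eta)=|a|^2-2c_f\operatorname{Re}a+m_fL_f.$$
The right side is nonpositive exactly on $D_f$. By (22),
$$\Psi(\hat\omega,a)\le\rho^2\iff a\in D_f.\tag{23}$$
This proves $\rho(\alpha,\lambda)\le\rho$. It also shows that $\rho>0$, because $\Psi>0$.

**Part (ii), optimality.** Assume (12). Then $0<\nu<1$ and $y:=\sqrt{w-1}>0$. Define $a$ and $b_\pm$ by
$$J_f:=\frac1{1+\alpha a}=\frac{1-\mathrm iy}{\lambda},\qquad J_\pm:=\frac1{1+\alpha b_\pm}=\nu\pm\mathrm i\sqrt{\nu(1-\nu)}.$$
Since $|J_\pm|^2=\operatorname{Re}J_\pm$, the numbers $b_\pm$ are purely imaginary, so they belong to $D_g$. Next,
$$\Psi(\hat\omega,a)=1-2\lambda\operatorname{Re}J_f+2\lambda(1-\alpha\eta)|J_f|^2=-1+\frac{2(1-\alpha\eta)w}{\lambda}=\rho^2.$$
Hence $a\in D_f$ by (23).

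We have $1-\lambda J_f=\mathrm iy$ and $\delta^2|J_f|^2=\rho^2\nu$. The first expression in (22) therefore gives
$$\rho^2=y^2+\lambda(2-\lambda)\rho^2\nu.$$
In particular, $|1-\lambda J_\pm|^2=1-\lambda(2-\lambda)\nu=y^2/\rho^2$.

By (21), for any $c\in D_h$,
$$T=\mathrm iy\,(1-\lambda J_\pm)-\alpha\lambda(c-c_h)J_fJ_\pm.$$
Choose $c_\pm$ on the boundary of $D_h$ so that the two summands have the same argument. Their moduli are $y^2/\rho$ and $\lambda(2-\lambda)\rho\nu$, which add up to $\rho$. The triples $(a,b_\pm,c_\pm)$ thus satisfy
$$|T_\pm|=\rho,\qquad T_\pm=\frac{\mathrm i\rho^2}{y}(1-\lambda J_\pm),\qquad\operatorname{Re}T_\pm=\pm\frac{\rho^2\lambda\sqrt{\nu(1-\nu)}}{y}.$$

Now hold these triples fixed and vary the parameters. By (12), $\operatorname{Re}T_-<\rho^2\le\operatorname{Re}T_+$. Since
$$\lambda\,\partial_\lambda|T_\pm|^2=2\big(\rho^2-\operatorname{Re}T_\pm\big),$$
some convex combination of the two $\lambda$-derivatives vanishes.

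Along the curve $\omega\mapsto(1/\omega,\ 2-c_h/\omega)$ we have $|T_\pm|^2\le\Psi(\omega,a)$, with equality at $\hat\omega$. The second expression in (22) is stationary at $\hat\omega$, because
$$\operatorname{Re}\frac1{a+\hat\omega}=\frac1{\lambda\hat\omega}=\frac1{2\hat\omega-c_h}.$$
So both functions $|T_\pm|^2$ have zero derivative along this curve at $\hat\omega$.

The curve is transversal to the $\lambda$-direction. The same convex combination of the full gradients therefore vanishes. Since $\alpha<2/c_\circ$ and $\rho<1$, Theorem 3 gives $\rho_{\rm opt}\ge\rho$. ∎
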